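# Identifying Causal Graphs With Unlabelled Outlier Events

Claude

*Autonomous unpublished manuscript*

## Abstract

An outlier event can falsify a candidate causal graph, but existing tests need a bound on the number of root causes and are known to detect only certain errors. We show that outlier events falsify every graph that omits or reverses an edge. One sample is observed per event, and the root causes may be unknown, arbitrarily many and arbitrarily dependent. Together with the ordinary distribution, the pooled samples determine the whole causal DAG. This holds for outliers of any positive strength, under regularity and coverage conditions that involve neither faithfulness nor a functional form. The proof yields a test with finite-sample false positive control. It also yields the optimal sample size. In a nonparametric class of sparse models on $n$ variables, where mechanisms fail with probability $\varepsilon$ and then produce scores of at least $\lambda$, learning the graph takes $\Theta\big((\varepsilon^{-1}+e^{-\lambda}\varepsilon^{-2})\log n\big)$ events.

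## 1 Introduction

A causal graph usually has to be judged without a ground truth. Orchard, Faller and Janzing (2026) proposed judging it by whether it accounts for the propagation of an outlier. Their tests work from one anomalous sample, provided the root causes, or a bound on their number, are known. Their power analysis covers two kinds of errors, and assumes that all descendants of a root cause become outliers.

This leaves open what we learn when a graph *survives* such tests. In a typical record of incidents, each event supplies one sample, nobody has labelled its root causes, and several mechanisms may have failed together. Could a wrong graph explain the entire record by blaming different root causes?

We show that it cannot, provided root causes are required to be outliers given their parents and the record is sufficiently varied. The idea is to redraw one variable of an anomalous sample from its ordinary distribution given all the others. If the variable is a sink and already looked ordinary, the redraw cannot on average remove an anomaly. If it has a child, the new value sometimes accounts for the child's outlier, and the anomaly disappears. All failures contribute to this effect with the same sign, so they cannot cancel.

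From this we obtain:

- identifiability of the whole DAG from unlabelled outliers of any strength (Theorem 6);
- a test that controls false positives with any number of root causes, and is consistent against every graph that omits or reverses an edge (Theorem 9);
- matching upper and lower bounds on the number of events needed to learn the graph (Theorem 12).

Section 2 reviews related work and Section 3 sets up the model. Section 4 presents the results, ending with examples of what fails without our assumptions.

## 2 Related work

Interventions with unknown targets can orient edges when the distribution in each environment is available (Jaber et al., 2020; Perry et al., 2022). S. Guo et al. (2023) need only two samples per environment, when mechanisms vary independently and a faithfulness condition holds. Montagna (2026) and Montagna and Locatello (2026) identify nonlinear models from a base environment and two auxiliary ones, in each of which the noise terms are independent. We observe one sample per event, and the noise terms of the pooled samples can be dependent.

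The closest work on unlabelled data concerns mixtures of interventions. Kumar and Sinha (2021) recover the components of a mixture on a given network. Kumar, Shiragur and Uhler (2024) also learn the graph, up to interventional Markov equivalence. They assume a linear Gaussian model, a fixed number of single-node interventions and interventional faithfulness. Misiakos et al. (2023) learn linear models with few root causes. Li et al. (2025) and X. Guo et al. (2026) use few anomalous samples to find root causes under mean shifts, without aiming to identify the graph.

We borrow several devices. Requiring anomalies to avoid the bulk of the ordinary distribution follows the zero assumption of Efron (2004), and is related to the irreducibility condition of Blanchard et al. (2010) and the exclusion condition of Kumar and Sinha (2021). Rescaling the p-values that fall in a given range appears in Zhao et al. (2019). Testing by redrawing from a known conditional is due to Candès et al. (2018). We combine it with the paired statistic of McNemar (1947) and the counting argument of Vapnik and Chervonenkis (1971). Learning a graph by removing sinks is standard (Peters et al., 2014).

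## 3 Preliminaries

Let the real-valued variables $X=(X_1,\dots,X_n)$ form a causal Bayesian network with DAG $\mathcal G$. Its ordinary distribution $P$ has density $p(x)=\prod_j p_j(x_j\mid \mathrm{pa}_j)$. Parents refer to $\mathcal G$ unless another graph is indicated. Throughout, we assume:

1. **Regularity:** each $p_j$ is positive, bounded and continuous, and depends on each of its parents.

All marginal densities of $P$ are then positive and continuous (Appendix A.1). We define conditional densities as their ratios.

Given a feature map $\tau_j$, the *conditional information-theoretic (IT) outlier score* (Budhathoki et al., 2022; Orchard et al., 2025) is

$$S(x_j\mid \mathrm{pa}_j):=-\log P\big(\tau_j(X_j,\mathrm{pa}_j)\ge\tau_j(x_j,\mathrm{pa}_j)\mid \mathrm{pa}_j\big).$$

We allow the feature to depend on the parents. This includes the *two-sided score* $-\log(2\min\{F_j,1-F_j\})$, where $F_j$ is the conditional distribution function. Scores for other conditioning sets are defined in the same way. Since $e^{-S}$ is a p-value,

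$$P\big(S(X_j\mid \mathrm{pa}_j)<\lambda\mid \mathrm{pa}_j\big)\ge 1-e^{-\lambda}.\tag{1}$$

**Definition 1 (Explaining outlier events).** An *outlier event of strength $\lambda>0$* on a DAG $\hat{\mathcal G}$ is generated in two steps.

- Draw, from an arbitrary joint law, a set $\mathcal R$ of root causes and a corrupted mechanism $\tilde P_{X_j\mid \mathrm{PA}_j^{\hat{\mathcal G}}}$ for each $j\in\mathcal R$. Corrupted mechanisms produce only values with $S(x_j\mid \mathrm{pa}_j^{\hat{\mathcal G}})\ge\lambda$.
- Draw one sample, using the corrupted mechanisms on $\mathcal R$ and $P_{X_j\mid \mathrm{PA}_j^{\hat{\mathcal G}}}$ elsewhere.

We say $\hat{\mathcal G}$ *explains* $Q$ at strength $\lambda$ if $P$ factorises according to $\hat{\mathcal G}$ and $Q$ is the law of such a sample.

The set $\mathcal R$ may be empty or contain every node. Compared with Orchard et al. (2026), we replace an upper bound on the number of root causes by a lower bound on their scores.

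**Problem statement:** we observe independent samples from a law $Q$, generated by outlier events of strength $\lambda$ on $\mathcal G$. Which graphs explain $Q$, and how many events are needed to find $\mathcal G$? As in the conditional score tests of Orchard et al. (2026), we treat $P$ as known, and events are not selected according to their observed values.

## 4 Identifying causal graphs with IT outlier scores

Proofs not given in this section are in Appendix A.

### 4.1 Falsifying causal graphs with censored scores

Root causes have large scores, so we can exclude them without knowing where they are.

**Lemma 2 (Censored scores are independent standard exponentials).** *Suppose $\hat{\mathcal G}$ explains $Q$ at strength $\lambda$, and the features have atomless conditional distributions. For $X\sim Q$, let $S_j:=S(X_j\mid \mathrm{PA}_j^{\hat{\mathcal G}})$ and $I:=\{j:S_j<\lambda\}$. Given $I$, the variables*

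$$S_j^*:=-\log\frac{e^{-S_j}-e^{-\lambda}}{1-e^{-\lambda}},\qquad j\in I,$$

*are independent and $\mathrm{Exp}(1)$ distributed.*

*Proof.* Condition on $\mathcal R$ and the corrupted mechanisms. Each score outside $\mathcal R$ is $\mathrm{Exp}(1)$ given all earlier variables, so these scores are independent. As $I\cap\mathcal R=\emptyset$, conditioning further on $I$ makes the $e^{-S_j}$, $j\in I$, independent and uniform on $(e^{-\lambda},1)$. ∎

The Fisher, Tippett, binomial and Kolmogorov–Smirnov tests of Orchard et al. (2026) can therefore be applied to the $S_j^*$. They remain valid for a single sample, whatever the number of root causes.

### 4.2 Falsifying sinks by resampling

Fix a node $s$ and let $X\sim Q$. Let $X'$ agree with $X$ except that $X'_s$ is a fresh draw from $p(\cdot\mid X_{-s})$. For measurable $B,K\subseteq\mathbb R^n$, define

$$Z(K):=\mathbb I[X\in B,\ X'\in K]-\mathbb I[X\in K,\ X'\in B].$$

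The law of $Z(K)$ depends only on $P$ and $Q$. We may therefore compute its mean using any graph that explains $Q$.

**Lemma 3 (Sink inequality).** *Suppose $\hat{\mathcal G}$ explains $Q$ at strength $\lambda$ and $s$ is a sink of $\hat{\mathcal G}$. Let $B=\{x:S(x_s\mid \mathrm{pa}_s^{\hat{\mathcal G}})<\lambda\}$. Then $\mathbb E Z(K)\le0$ for every $K$.*

*Proof.* Generate $X$ from $\hat{\mathcal G}$. If $s\notin\mathcal R$, then given $X_{-s}$, the values $X_s$ and $X'_s$ are independent draws from the same distribution. Exchanging them changes the sign of $Z(K)$, so these events contribute zero. If $s\in\mathcal R$, then $X\notin B$ and $Z(K)\le 0$. ∎

To show that only true sinks satisfy this inequality, we need the outliers to be sufficiently varied.

2. **Coverage:** each node $j$ has an open set $N_j$ of values $(x_j,\mathrm{pa}_j)$, its *normal range*, which contains $\{S(x_j\mid\mathrm{pa}_j)<\lambda\}$ and which its corrupted mechanisms avoid. Every $W\subseteq\{x:(x_j,\mathrm{pa}_j)\notin N_j\}$ of positive Lebesgue measure satisfies $\Pr(\mathcal R=\{j\},X\in W)>0$.

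3. **Moving ranges:** each $N_j$ is bounded over bounded sets of parent values. For each edge $s\to c$, almost every value of the other parents of $c$, and every $x_c$, the set of $x_s$ with $(x_c,\mathrm{pa}_c)\in\partial N_c$ has Lebesgue measure zero.

For two-sided scores, coverage holds if each mechanism occasionally fails alone and draws from its ordinary conditional given $S\ge\lambda$. These failures may be arbitrarily rare, and all other events may be chosen by an adversary, subject to Definition 1.

Assumption 3 says that what counts as normal for a child moves with its parents. Suppose $N_c$ lies between two continuously differentiable conditional quantiles. It then suffices that their derivatives in each parent are nonzero almost everywhere. This covers linear Gaussian models, including unfaithful ones. For real-analytic $F_j$ it holds at all but countably many quantile levels, since otherwise $F_j$ would not depend on that parent.

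**Lemma 4 (Parents violate the sink inequality).** *Assume coverage and moving ranges, and let $s$ have a child in $\mathcal G$. Let $\mathcal F$ consist of $s$ and its children, and put*

$$K_s:=\{x:(x_j,\mathrm{pa}_j)\in N_j\text{ for all }j\in\mathcal F\}.$$

*If $P(B\mid x_{-s})\ge\beta>0$ for all $x_{-s}$, then*

$$\mathbb E Z(K_s)=\Pr\big(\mathcal R\cap\mathcal F\ne\emptyset,\ X\in B,\ X'\in K_s\big)>0.\tag{2}$$

The right-hand side is the probability that a mechanism in $\mathcal F$ fails, that $X_s$ still looks ordinary, and that redrawing it removes the anomaly. Because (2) is a probability, no combination of failures can cancel it. This is what replaces faithfulness.

### 4.3 Falsifying every incorrect causal graph

Write $\mathcal G\subseteq\hat{\mathcal G}$ if every directed edge of $\mathcal G$ belongs to $\hat{\mathcal G}$. Fix a topological order of $\hat{\mathcal G}$, and let $A_s$ consist of $s$ and its predecessors. Call $s$ *misplaced* if $A_s$ contains one of its children in $\mathcal G$.

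**Lemma 5 (The last misplaced node).** *If $P$ factorises according to $\hat{\mathcal G}$ and $\mathcal G\not\subseteq\hat{\mathcal G}$, then some node is misplaced. For the last such node $s$, the set $A_s$ is closed under taking parents in both graphs.*

*Proof.* If no node is misplaced, the order is topological for both graphs. Then

$$p_j(x_j\mid\mathrm{pa}_j)=p(x_j\mid x_{A_j\setminus\{j\}})=p(x_j\mid\mathrm{pa}_j^{\hat{\mathcal G}}).$$

Since $p_j$ depends on each parent, $\mathcal G\subseteq\hat{\mathcal G}$. For the second claim, a node after $s$ has no child among its predecessors in either graph, and hence none in $A_s$. ∎

**Theorem 6 (Outlier events identify the causal graph).** *Assume coverage and moving ranges, for any $\lambda>0$. A DAG $\hat{\mathcal G}$ explains $Q$, for some choice of feature maps and at some positive strength, if and only if $\mathcal G\subseteq\hat{\mathcal G}$. In particular, $P$ and $Q$ determine $\mathcal G$.*

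*Proof.* If $\mathcal G\subseteq\hat{\mathcal G}$, the two graphs have the same ordinary mechanisms, so the true events are also events on $\hat{\mathcal G}$.

Conversely, suppose $\hat{\mathcal G}$ explains $Q$ at strength $\hat\lambda$ and $\mathcal G\not\subseteq\hat{\mathcal G}$. Take $s$ from Lemma 5 and discard the variables outside $A_s$. Both induced graphs explain the marginal of $Q$, and Assumptions 1–3 hold for the induced true model.

Now $s$ is a sink of the candidate graph and has a child in the true graph. Let $B=\{S(x_s\mid\mathrm{pa}_s^{\hat{\mathcal G}})<\hat\lambda\}$. Lemma 3 gives $\mathbb EZ(K_s)\le0$. By (1), Lemma 4 applies with $\beta=1-e^{-\hat\lambda}$ and gives $\mathbb EZ(K_s)>0$, a contradiction. ∎

The proponent of a wrong graph may thus choose the features, the strength, the root causes and the corrupted mechanisms, and still cannot reproduce the data. Once the graph is known, the distribution of the missing labels is also determined.

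**Proposition 7 (The law of the root causes).** *For every set of nodes $J$,*

$$\Pr(\mathcal R\cap J=\emptyset)=\mathbb E_Q\prod_{j\in J}\frac{\mathbb I[S(X_j\mid\mathrm{PA}_j)<\lambda]}{P\big(S(X_j\mid\mathrm{PA}_j)<\lambda\mid\mathrm{PA}_j\big)}.$$

*These probabilities determine the law of $\mathcal R$ by inclusion–exclusion.*

*Proof.* Condition on $\mathcal R$ and the corrupted mechanisms. The product vanishes if $\mathcal R$ meets $J$. Otherwise each factor has mean one given the earlier variables. ∎

### 4.4 Falsifying causal graphs with finitely many events

Given $m$ independent events, compute $Z_1(K),\dots,Z_m(K)$ with independent redraws. For a class of sets $\mathcal K$ and a threshold $\Lambda>0$, the *resampling test* rejects at $s$ if

$$\sum_{i=1}^m Z_i(K)>\Big(2\Lambda\sum_{i=1}^m|Z_i(K)|\Big)^{1/2}\quad\text{for some }K\in\mathcal K.\tag{3}$$

**Lemma 8 (Errors of the resampling test).** *Suppose $\mathcal K$ picks out at most $\Gamma$ different subsets from any $2m$ points.*

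*(a) Under the hypotheses of Lemma 3, the test rejects with probability at most $\Gamma e^{-\Lambda}$.*

*(b) Suppose some $K\in\mathcal K$ has $\mathbb EZ(K)\ge\mu>0$ and $\mathbb E|Z(K)|\le v$. If $m\ge16v\Lambda/\mu^2$, the test fails to reject with probability at most $2e^{-m\mu^2/(11v)}\le2e^{-\Lambda}$.*

To test $H_0:\hat{\mathcal G}=\mathcal G$ at level $\alpha$, first reject if $P$ does not factorise according to $\hat{\mathcal G}$. Otherwise run (3) at each node $s$, using the variables in $A_s$ and the set $B$ of Lemma 3. Take $\mathcal K$ to be the half-open boxes with rational endpoints, and set $\Lambda=\log\big(n(2m+1)^{2n}/\alpha\big)$. Reject $H_0$ if any node rejects.

**Theorem 9 (A valid and consistent test).** *This test has false positive rate at most $\alpha$, for every $m$ and every law of outlier events of strength $\lambda$. Under coverage and moving ranges, its power against each $\hat{\mathcal G}\not\supseteq\mathcal G$ tends to one exponentially fast in $m$.*

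### 4.5 Power guarantees

We now give bounds that are uniform in the size of the graph. Every mechanism has a standard normal residual

$$\zeta_j(x_j,\mathrm{pa}_j):=\Phi^{-1}\big(F_j(x_j\mid\mathrm{pa}_j)\big).$$

For $d\ge1$ and $M\ge2$, let $\mathcal M(n,d,M)$ contain the models whose moral graph has degree at most $d$ and whose residuals are continuously differentiable, with

$$1/M\le|\partial\zeta_j/\partial x_i|\le M\qquad\text{for }i\in\{j\}\cup\mathrm{PA}_j.$$

No additive structure is required. In this subsection we use two-sided scores, and a root cause draws from its ordinary conditional given $S\ge\lambda$. Thus $N_j=\{|\zeta_j|<t\}$, where $2(1-\Phi(t))=e^{-\lambda}$. Put $a:=1/(1+dM^4)$.

**Lemma 10 (An outlier passes part of its score to a parent).** *There is $\lambda_0=\lambda_0(d,M)$ such that the following holds for $\lambda\ge\lambda_0$. Let $s\to c$, and let $\mathcal F$ consist of $s$ and its children. Suppose $t\le|\zeta_c(x)|\le t+1$ and $|\zeta_j(x)|\le\sqrt t$ for $j\in\mathcal F\setminus\{c\}$. Then*

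$$\tfrac a2\lambda\le S(x_s\mid x_{-s})\le\big(1-\tfrac a2\big)\lambda\qquad\text{and}\qquad P(K_s\mid x_{-s})\ge\tfrac12.$$

A graph that treats $s$ as a sink therefore sees a score too large to be ordinary and too small to belong to a root cause.

**Proposition 11 (Power from a single event).** *Suppose $P$ factorises according to $\hat{\mathcal G}\not\supseteq\mathcal G$. There are a set $\mathcal F$ of at most $d+1$ nodes and a node $c\in\mathcal F$ with the following property. For one event with $\mathcal R\cap\mathcal F=\{c\}$, the censored Tippett p-value is at most $ne^{-a\lambda/2}$, with probability tending to one as $\lambda\to\infty$. The convergence is uniform in $n$ and over $\mathcal M(n,d,M)$.*

To learn the graph, start with $A=\{1,\dots,n\}$. Run (3) at every $s\in A$ using the variables in $A$, with $B=\{S(x_s\mid x_{A\setminus\{s\}})<\lambda\}$. Remove the smallest node that is not rejected. Its parents are the variables on which $p(x_s\mid x_{A\setminus\{s\}})$ depends. Repeat until $A$ is empty.

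**Theorem 12 (Optimal number of outlier events).** *Let mechanisms fail independently with probability $\varepsilon\in(0,\frac12]$. Let $m^*$ be the least number of events with which some procedure, given $P$, $\lambda$ and $\varepsilon$, recovers $\mathcal G$ with probability at least $3/4$ throughout $\mathcal M(n,d,M)$. There are $C$ and $\lambda_0$, depending only on $d$ and $M$, such that for $n\ge8$ and $\lambda\ge\lambda_0$,*

$$\frac1{256}\Big(\frac1\varepsilon+\frac{e^{-\lambda}}{\varepsilon^2}\Big)\log n\ \le\ m^*\ \le\ C\Big(\frac1\varepsilon+\frac{e^{-\lambda}}{\varepsilon^2}\Big)\log n.$$

*The procedure above attains the upper bound, with a class $\mathcal K$ of size polynomial in $n$ for fixed $d$. Even if all root causes are revealed, $\Omega(\varepsilon^{-1}\log n)$ events are necessary.*

Once $\lambda\ge\log(1/\varepsilon)$, labelling the root causes therefore saves at most a constant factor. For constant $\varepsilon$, the graph is learned from $O(\log n)$ anomalous samples in total. This has the same order as the worst-case number of designed experiments in Eberhardt et al. (2005). The upper bound also holds for one uniformly random root cause per event, with $\varepsilon=1/n$.

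### 4.6 When outlier events do not suffice

The requirement that root causes be outliers cannot be replaced by a bound on their number.

**Proposition 13 (Small corruptions can be explained in every order).** *If $|dQ/dP-1|\le1/(2n)$, then every complete DAG generates $Q$ with exactly one root cause per event, when corrupted mechanisms are unrestricted.*

*Proof.* Number the variables in the order of the DAG, and let $L_j:=\mathbb E_P[dQ/dP\mid X_1,\dots,X_j]$. The increment $L_j-L_{j-1}$ has conditional mean zero and absolute value at most $1/n$. Hence

$$\big(1+n(L_j-L_{j-1})\big)\,p(x_j\mid x_1,\dots,x_{j-1})$$

is a conditional density. Using it as the corrupted mechanism at a uniformly chosen $j$ gives the density ratio $1+\sum_j(L_j-L_{j-1})=dQ/dP$. ∎

**Remark 14 (Ranges must move).** Let $p(x,y)=\varphi(x)\varphi(y)(1+g(x)g(y))$, where $\varphi$ is the standard normal density. Take $g\not\equiv0$ continuous, odd, supported in $(-t,t)$ and bounded by $\frac12$. In both causal directions, a two-sided score is at least $\lambda$ exactly when the variable lies outside $(-t,t)$. One uniformly chosen root cause, drawn as in Section 4.5, gives

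$$dQ/dP=\tfrac12e^{\lambda}\big(\mathbb I[|x|\ge t]+\mathbb I[|y|\ge t]\big)$$

in either direction. Assumptions 1 and 2 hold, so Assumption 3 cannot be dropped.

## 5 Conclusion

Unlabelled outlier events, each observed once, determine the causal graph. The reason is an inequality that every sink satisfies and every parent violates, whatever other failures occur. It gives valid tests without a bound on the number of root causes, and an optimal rate for learning the graph.

The results assume that the ordinary distribution is known, that there are no hidden confounders, and that events are not selected by an alarm on the observed values. Identification also requires every mechanism to fail occasionally, on both sides of its normal range. We leave open what is identified when only some mechanisms ever fail.

## A Proofs

### A.1 Continuity of marginal densities

For a set of nodes $A$,

$$p(x_A)=\int\prod_{j\in A}p_j\prod_{j\notin A}p_j\,dx_{A^c}.$$

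For each $x_A$, the second product is a probability density in $x_{A^c}$, as we see by integrating in reverse topological order. It is pointwise continuous in $x_A$, and hence continuous in $L^1$ by Scheffé's lemma. The first product is bounded, positive and continuous. So $p(x_A)$ is positive and continuous.

### A.2 Proof of Lemma 4

**The identity.** Generate $X$ from $\mathcal G$, and condition on $\mathcal R$ and the corrupted mechanisms. Only the mechanisms in $\mathcal F$ involve $x_s$. If $\mathcal R\cap\mathcal F=\emptyset$, the law of $X$ therefore has the form

$$\prod_{j\in\mathcal F}p_j(x_j\mid\mathrm{pa}_j)\,dx_s\,\nu(dx_{-s})$$

for a $\sigma$-finite measure $\nu$. The conditional density of $X_s$ given $X_{-s}$ is proportional to this product, so it equals $p(x_s\mid x_{-s})$. Thus $(X,X')$ is exchangeable and $Z(K_s)$ has conditional mean zero.

If $\mathcal R\cap\mathcal F\neq\emptyset$, then $X\notin K_s$, so the negative term of $Z(K_s)$ vanishes. This proves the equality in (2).

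**Positivity.** Let $\kappa(x_{-s}):=P(K_s\mid x_{-s})$. We first show that

$$D:=\{x_{-s}:0<\kappa(x_{-s})<\beta\}$$

has positive Lebesgue measure.

Let $c$ be the last child of $s$ in a topological order, and write $x_{-s}=(w,y)$ with $y=x_c$. Since $c$ is not a parent of any node in $\mathcal F$, the conditions defining $K_s$ for $j\ne c$ do not involve $y$. They restrict $x_s$ to a set $J(w)$, which is bounded by Assumption 3 for $N_s$. Hence

$$\kappa(w,y)=\int_{J(w)}\mathbb I[(y,\mathrm{pa}_c)\in N_c]\;p(x_s\mid w,y)\,dx_s.$$

This function has three properties.

1. For almost every $w$, it is continuous in $y$. Indeed, at any given $y$, Assumption 3 makes the indicator locally constant in $y$ for almost every $x_s$. The density is continuous and $J(w)$ is bounded, so dominated convergence applies.
2. It vanishes for large $|y|$. As $x_s$ ranges over $J(w)$, the value $\mathrm{pa}_c$ stays in a bounded set, over which $N_c$ is bounded.
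3. For $w$ in a nonempty open set, it is positive for some $y$. This is because $K_s$ is open and nonempty: by (1), every $N_j$ has a nonempty section over each parent value, so a point of $K_s$ can be chosen in topological order.

By the intermediate value theorem, for a set of $w$ of positive measure there is an interval of $y$ on which $0<\kappa(w,y)<\beta$. By Fubini's theorem, $D$ has positive measure.

For $x_{-s}\in D$ we have $P(B\setminus K_s\mid x_{-s})\ge\beta-\kappa(x_{-s})>0$. So

$$W:=\{x\in B\setminus K_s:x_{-s}\in D\}$$

has positive measure. For some $j\in\mathcal F$, the part of $W$ where $(x_j,\mathrm{pa}_j)\notin N_j$ has positive measure. Coverage gives $\Pr(\mathcal R=\{j\},X\in W)>0$. On this event, $X'\in K_s$ with conditional probability $\kappa(X_{-s})>0$. ∎

### A.3 Proof of Lemma 8

(a) Generate the events from $\hat{\mathcal G}$ and condition on their root causes. For events with $s\in\mathcal R$, condition also on the ordered pair $(X,X')$. For the others, condition on the unordered pair.

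This fixes every $|Z_i(K)|$ and leaves at most $\Gamma$ distinguishable sets $K$. Events of the first kind have $Z_i(K)\le0$. For those of the second kind, the nonzero $Z_i(K)$ are independent fair signs. By Hoeffding's inequality, (3) holds for a given $K$ with conditional probability at most $e^{-\Lambda}$. A union bound finishes the proof.

(b) Note that $\mu\le v$ and $\mathbb EZ(K)^2\le v$. Bernstein's inequality and the multiplicative Chernoff bound give

$$\Pr\Big(\sum_iZ_i(K)\le\frac{m\mu}2\Big)\le\exp\Big(-\frac{m\mu^2}{8v+8\mu/3}\Big),\qquad \Pr\Big(\sum_i|Z_i(K)|\ge2mv\Big)\le e^{-mv/3}.$$

Both bounds are at most $e^{-m\mu^2/(11v)}$. Outside these two events, (3) holds because $m\mu/2\ge(4mv\Lambda)^{1/2}$. ∎

### A.4 Proof of Theorem 9

Boxes pick out at most $(2m+1)^{2n}$ subsets from $2m$ points. Under $H_0$, the graph induced on $A_s$ explains the corresponding marginal of $Q$ and has $s$ as a sink. Lemma 8(a) bounds the rejection probability at each node by $\alpha/n$.

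For power, we may assume that $P$ factorises according to $\hat{\mathcal G}$. Take $s$ from Lemma 5. Lemma 4, applied on $A_s$, gives $\mathbb EZ(K_s)>0$. The map $K\mapsto\mathbb EZ(K)$ is a finite signed measure, and the open set $K_s$ is a countable disjoint union of dyadic boxes. So one box has positive mean. Since $\Lambda=O(\log m)$, Lemma 8(b) applies for all large $m$. ∎

### A.5 Proof of Lemma 10

All asymptotic terms refer to $t\to\infty$ and are uniform given $d$ and $M$. Note that $\lambda=t^2/2+o(t^2)$ and $|\mathcal F|\le d+1$. Let $e_s$ be the $s$-th coordinate vector, and define

$$z_j(h):=\zeta_j(x+he_s),\qquad E(h):=\sum_{j\in\mathcal F}z_j(h)^2,\qquad E_*:=\min_hE(h).$$

Each $z_j$, $j\in\mathcal F$, is monotone with $1/M\le|z_j'|\le M$. Also $E(0)=t^2+O(t)$.

**Bounding the minimum.** Choose $h$ with $z_c(h)=(1-a)z_c(0)$. Then $|h|\le Ma(t+1)$, so

$$E_*\le\big((1-a)^2+dM^4a^2\big)t^2+o(t^2)=(1-a)t^2+o(t^2).\tag{4}$$

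For every $h$ we have $|z_c(h)|\ge t-M|h|$ and $|z_s(h)|\ge|h|/M-\sqrt t$. Hence $|z_c(h)|+M^2|z_s(h)|\ge t-M^2\sqrt t$. For large $t$, the Cauchy–Schwarz inequality gives

$$E_*\ge\frac{(t-M^2\sqrt t)^2}{1+M^4}\ge at^2-o(t^2).\tag{5}$$

**Estimating the conditional distribution.** We have $p_j=\varphi(\zeta_j)\,\partial\zeta_j/\partial x_j$. Given $x_{-s}$, the displacement $h$ therefore has density proportional to $g(h)e^{-E(h)/2}$, where $M^{-d-1}\le g\le M^{d+1}$. Write $\omega(H):=\int_Hge^{-E/2}\,dh$. We use two estimates.

1. If $H$ is a unit interval containing $h_0$ and $E(h_0)\le2t^2$, then $\omega(H)\ge e^{-E(h_0)/2-o(t^2)}$. This holds because $\sqrt E$ is $M\sqrt{d+1}$-Lipschitz.
2. If $E\ge u$ on $H$ and $u\le2t^2$, then $\omega(H)\le e^{-u/2+o(t^2)}$. Indeed, the part with $|h|\le3Mt$ has length at most $6Mt$. On the rest, $|z_s(h)|\ge2|h|/(3M)$, so it contributes $O(e^{-2t^2})$.

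Together they give $\omega(\mathbb R)=e^{-E_*/2+o(t^2)}$. Outside $K_s$ we have $E\ge t^2$, so by (4),

$$1-P(K_s\mid x_{-s})\le e^{-(t^2-E_*)/2+o(t^2)}\longrightarrow0.$$

By the first estimate, each of the half-lines $h\ge0$ and $h\le0$ has $\omega$-mass at least $e^{-t^2/2-o(t^2)}$. On the half-line along which $|z_c|$ increases we have $E\ge t^2$, so its mass is at most $e^{-t^2/2+o(t^2)}$. The two-sided score is therefore

$$S(x_s\mid x_{-s})=\tfrac12(t^2-E_*)+o(t^2).$$

By (4) and (5), this lies between $a\lambda-o(\lambda)$ and $(1-a)\lambda+o(\lambda)$. ∎

### A.6 Proof of Proposition 11

Take $s$ from Lemma 5 and restrict the model to $A_s$, which preserves the degree and derivative bounds. Let $\mathcal F$ consist of $s$ and its children in $A_s$, and let $c$ be one of these children.

Given $\mathcal R\cap\mathcal F=\{c\}$, the residual $\zeta_c$ is standard normal conditioned on $|\zeta_c|\ge t$, and the other residuals in $\mathcal F$ are standard normal. The hypotheses of Lemma 10 thus hold with probability tending to one. When they do, $s\in I$ and $S_s^*\ge S_s\ge a\lambda/2$. The Tippett p-value then satisfies

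$$1-\big(1-e^{-\max_{j\in I}S_j^*}\big)^{|I|}\le ne^{-a\lambda/2}.\qquad∎$$

### A.7 Proof of Theorem 12

Write $\delta:=e^{-\lambda}$.

**Upper bound.** Let $\mathcal K$ consist of all intersections of at most $d+1$ sets of the form $\{S(x_j\mid x_J)<\lambda\}$, where $|J|\le d$ and all the nodes lie in $A$. Its size is at most $\Gamma:=(n+1)^{(d+1)^2}$. Put $\Lambda:=\log(4n^2\Gamma)$.

Suppose $A$ is closed under taking parents. If $s$ is a sink of the induced graph, Lemma 8(a) bounds its rejection probability by $1/(4n^2)$.

Otherwise, let $c$ be a child of $s$ in $A$, and define $\mathcal F$ and $K_s\in\mathcal K$ within $A$. Enlarge $\lambda_0$ so that, given $\mathcal R\cap\mathcal F=\{c\}$, the hypotheses of Lemma 10 hold with probability at least $1/2$. By (2) and Lemma 10,

$$\mathbb EZ(K_s)\ge\tfrac14\Pr(\mathcal R\cap\mathcal F=\{c\})\ge2^{-d-2}\varepsilon=:\mu.$$

Next, $Z(K_s)=0$ whenever both $X$ and $X'$ lie in $B\cap K_s$. Given $\mathcal R\cap\mathcal F=\emptyset$, the pair is exchangeable, and each member misses $B\cap K_s$ with probability at most $(d+2)\delta$. Hence

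$$\mathbb E|Z(K_s)|\le(d+1)\varepsilon+2(d+2)\delta=:v.$$

For $m\ge16v\Lambda/\mu^2$, Lemma 8(b) bounds the probability of not rejecting $s$ by $2e^{-\Lambda}\le1/(4n^2)$.

Consider the deterministic sequence of sets obtained by repeatedly removing the smallest true sink. At most $n^2$ tests occur along it. With probability at least $3/4$ all are correct, in which case the procedure follows this sequence and returns $\mathcal G$. Finally,

$$16v\Lambda/\mu^2=O\big((\varepsilon+\delta)\varepsilon^{-2}\log n\big).$$

We used only $\Pr(j\in\mathcal R)\le\varepsilon$ and $\Pr(\mathcal R\cap\mathcal F=\{c\})\ge2^{-d}\varepsilon$. Both also hold for one uniformly random root cause, with $\varepsilon=1/n$.

**Lower bound.** We use the following standard facts (Tsybakov, 2009, Section 2.4). The Hellinger distance, defined by $H^2=\int(\sqrt f-\sqrt g)^2$, is a metric, and $H^2$ is subadditive over products. Let $\rho=\int\sqrt{fg}=1-H^2/2$. Any test between $f$ and $g$ from $m$ independent samples has average error at least $\rho^{2m}/4$.

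Let $P$ consist of $k=\lfloor n/2\rfloor$ independent centred Gaussian pairs, with unit variances and correlation $1/\sqrt2$. Add an isolated standard normal variable if $n$ is odd. For the orientation $X\to Y$, the residuals are $x$ and $\sqrt2y-x$. By symmetry, all $2^k$ orientations belong to $\mathcal M(n,d,M)$ and have the same $P$.

For either orientation, the outlier law of a pair has density $\ell(\zeta_1)\ell(\zeta_2)$ relative to its ordinary law, where

$$\ell(z)=1-\varepsilon+(\varepsilon/\delta)\,\mathbb I[|z|\ge t].$$

Put $b:=\min\{\varepsilon,\varepsilon^2/\delta\}$. Under the standard normal distribution,

$$\mathbb E(\sqrt\ell-1)^2\le\min\big\{\mathbb E|\ell-1|,\ \mathbb E(\ell-1)^2\big\}\le2b.$$

Each orientation thus has $H^2\le4b$ from the ordinary law, and the two orientations have $H^2\le16b$ from each other. So $\rho\ge1-8b$. Both densities are at least $(1-\varepsilon)^2$, so also $\rho\ge1/4$. Hence

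$$-\log\rho\le(1-\rho)/\rho\le32b.$$

Draw the orientations independently and uniformly. The posterior factorises over the pairs, so any procedure recovers all of them with probability at most

$$\big(1-\tfrac14e^{-64bm}\big)^k.$$

If $m\le(\log n)/(128b)$, this is at most $e^{-k/(4\sqrt n)}$, which is less than $3/4$ for $n\ge8$. The lower bound follows from $1/b\ge\frac12(1/\varepsilon+\delta/\varepsilon^2)$.

If root causes are revealed, the two laws still agree on the events in which neither member of the pair fails. Then $\rho\ge(1-\varepsilon)^2\ge e^{-4\varepsilon}$, and the same argument shows that $\Omega(\varepsilon^{-1}\log n)$ events are necessary. ∎
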